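# Correcting Synthetic Data in Imbalanced Learning: How Many Real Samples It Takes, for Every Loss and Every Convex Mismatch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator of synthetic minority samples is never exact, and its errors must be corrected with scarce real data. Recent theory shows that an oracle choice of the synthetic size can cancel an error that points in one particular direction. It leaves open how many real samples a correction requires, and what can be done about errors of any other shape.

We answer both questions up to logarithmic factors. The answer holds for every bounded risk, every finitely approximable class of classifiers, and every dominated convex set of admissible distributions. Let $N(r,\varepsilon)$ be the length of the shortest menu of classifiers that offers excess risk $r$ throughout a Kullback–Leibler ball of radius $\varepsilon^2$. The necessary and sufficient number of real samples is
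$$\sup_{\varepsilon>0}\ \varepsilon^{-2}\log N(r,\varepsilon).$$
Thus the local form of Fano's lower bound is tight for all such learning problems. Earlier characterizations covered special losses or left a polynomial gap. A generator of accuracy $\varepsilon_0$ has exactly the effect of restricting the supremum to $\varepsilon\le\varepsilon_0$. We also show that convexity is needed and that a logarithmic loss is unavoidable.

## 1 Introduction

When one class is rare, it is common to generate additional minority samples before training a classifier. The generator's errors then pass to the classifier, and the few real minority observations are the only evidence about those errors.

Ma and Zhang (2026) showed that the direction of the error matters as well as its size. They study smooth problems of fixed dimension. If the generator's gradient mismatch is collinear with the majority–minority gradient difference, a suitable synthetic size cancels the bias and gives excess risk of order $1/n_0$, where $n_0$ is the majority count. That size depends on unknown quantities, so they select it by validation, in a procedure called VTSS. They list high dimensions, limited validation data, and steering of the generator as open directions.

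**What remains unclear: the cost of replacing the oracle.** Varying the synthetic size produces a menu of classifiers. So does varying a prompt, a guidance weight, or a resampling scheme. It is often easy to determine whether a menu contains a good classifier. It is harder to determine how many real samples are needed to find one, and whether some other procedure needs fewer.

**Our perspective: count menus at every level of mismatch.** We describe what is known about the generator by a convex set of possible true distributions. Bounds on total variation, Kullback–Leibler divergence, Wasserstein distance, or density ratios all define convex sets. So do linear restrictions on the direction of the mismatch. We place no smoothness, curvature, or margin condition on the learning problem.

**Two guiding questions.**

> *Q1. How many real samples does it take to correct a generator?*

Suppose that we held a generator within divergence $\varepsilon^2$ of the truth, and that an oracle would then need a menu of $N(r,\varepsilon)$ classifiers to reach excess risk $r$. Each real sample supplies at most $\varepsilon^2$ nats about the right entry, so about $\varepsilon^{-2}\log N(r,\varepsilon)$ samples are necessary. Our main result is that the largest of these numbers is also sufficient, up to logarithmic factors in the sample size and the accuracy (Theorems 2 and 3).

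> *Q2. When does a generator save real samples?*

It does so when its error is smaller than the scales $\varepsilon$ that dominate the supremum (Theorem 4). For monotone classifiers under 0–1 loss, a generator far too inaccurate to train on alone still saves a polynomial factor. Direction also helps. In a least squares model, aligned mismatch lowers the optimal risk from $d/n_1$ to $1/n_1$, where $n_1$ is the minority count. No data-driven rule reaches the oracle rate $1/n_0$ uniformly.

**Related work.** Xia and Klusowski (2026) bound the excess risk of rebalancing by an oracle term plus a transfer cost. Ma, Lyu and Zhang (2026) and Ma, Zhang and Zhang (2026) prove minimax lower bounds for augmentation in parametric models. Hanneke and Kpotufe (2019) obtain transfer rates for VC classes.

Local entropy determines the minimax rate when the loss is itself a statistical distance (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999). Two-point bounds determine it for one linear functional over a convex model (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Neither theory covers a general excess risk.

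The closest general result that we know is due to Chen et al. (2024), whose framework also allows interaction. For convex models, their lower bound is essentially the larger of a decision–estimation term and a global covering entropy. Their upper bound is the product of the two. These terms correspond to the smallest and largest scales in our formula. In Example 1 the maximum is $r^{-(d-1)}$, the product is $r^{-(d+1)}$, and our formula gives the correct order $r^{-d}$.

Our basic lower bound is a standard information argument; see Zhang (2006). The upper bound conditions on a target action and applies the chain rule for information. That idea comes from Russo and Van Roy (2016), Dong and Van Roy (2018), and Foster et al. (2022). The new step replaces the target by an entry of a shorter, local menu, and then repeats.

**Organization.** Section 2 gives the setup and Section 3 the main theorems. Sections 4 and 5 treat the size and the direction of the mismatch. Section 6 gives an explicit procedure, and Section 7 concludes. Details of the examples and all proofs are in the Supplementary Materials.

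## 2 Notation and Problem Formulation

**Notation.** We write $\mathrm{KL}$ for Kullback–Leibler divergence and $I$ for mutual information, both in nats. The symbol $\asymp$ hides universal constants, and $\asymp_d$ hides constants depending on $d$. For densities $p,q$ we use the standard inequalities
$$\frac12\int\frac{(p-q)^2}{p+q}\le\int(\sqrt p-\sqrt q)^2\le \mathrm{KL}(P\|Q).\tag{1}$$

**Problem formulation.** Let $P_0$ and $P_1$ be the majority and minority distributions. A classifier $\theta\in\Theta$ has **balanced risk** and **excess risk**
$$\mathcal R_P(\theta)=\tfrac12\mathbb E_{P_0}\ell(\theta;x,0)+\tfrac12\mathbb E_{P_1}\ell(\theta;x,1),\qquad \Delta_P(\theta)=\mathcal R_P(\theta)-\inf_\Theta\mathcal R_P .$$
We assume that $\mathcal R_P$ is measurable in $\theta$ and takes values in $[0,1]$. The real data are $n$ independent draws $z_1,\dots,z_n$ from $P$, under either of two designs.

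- *Both classes unknown.* Here $P$ is the law of $z=(x,y)$, with known minority fraction $\pi$. With $n_1=\pi n$ and $n_0=n-n_1$, we have $n\,\mathrm{KL}(P\|Q)=n_0\mathrm{KL}(P_0\|Q_0)+n_1\mathrm{KL}(P_1\|Q_1)$.
- *Abundant majority.* Here $P_0$ is known, $P=P_1$, and $n=n_1$.

In both designs $\mathcal R_P(\theta)$ is affine in $P$. The general theorems use no further property of the loss.

The **model** $\mathcal P$ is the set of laws compatible with what is known about the problem and the generator. A **learner** is any randomized map from the real data to $\Theta$. It may use unlimited synthetic data, retrain the generator on the real sample, and tune anything it likes. Define
$$\mathcal E_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E\,\Delta_P(\hat\theta).$$
Let $n^*(r)$ be the least $n$ at which some learner has expected excess risk at most $r$ throughout $\mathcal P$.

## 3 Minimax Excess Risk for Convex Mismatch Models

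**The cost of oracle tuning.** For a distribution $\alpha$ on $\Theta$ and a price $\lambda>0$, put
$$F_\lambda(P,\alpha)=-\lambda\log\int e^{-\Delta_P/\lambda}\,d\alpha=\min_\rho\Big\{\int\Delta_P\,d\rho+\lambda\,\mathrm{KL}(\rho\|\alpha)\Big\}.\tag{2}$$
The second equality is the Gibbs variational formula. It describes an oracle who knows $P$ and pays $\lambda$ per nat to move away from $\alpha$. Define
$$\omega(\lambda,k)=\sup_{Q\in\mathcal P}\ \inf_\alpha\ \sup_{P\in\mathcal P}\big\{F_\lambda(P,\alpha)-\lambda k\,\mathrm{KL}(P\|Q)\big\},\qquad \omega_k=\sup_{0<\lambda\le1}\omega(\lambda,k).$$
One may read $Q$ as a generator and $\alpha$ as a randomized classifier built from it. No real sample enters this definition.

**Theorem 1 (Excess Risk Lower Bound).** *For every model and every $n$, we have $\mathcal E_n\ge\omega_n$.*

**Assumption 1.**

- (A1) $\mathcal P$ is convex.
- (A2) $\mathcal P$ is dominated by a $\sigma$-finite measure. For each $\delta\in(0,1)$ there is a finite set $\Theta_\delta\subset\Theta$ with $\min_{\Theta_\delta}\Delta_P\le\delta$ for all $P\in\mathcal P$.

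The size of $\Theta_\delta$ enters only through a double logarithm:
$$L(\delta)=\Big\lceil\log_2\frac{1+\log|\Theta_\delta|}{\delta}\Big\rceil .$$
For classes with polynomial metric entropy, $L(\delta)=O(\log(1/\delta))$.

**Theorem 2 (Matching Upper Bound).** *Suppose Assumption 1 holds. Let $\delta\in(0,1)$ and $L=L(\delta)$. For integers $k\ge1$ and $n\ge2Lk$,*
$$\mathcal E_n\le 2\sum_{j=0}^{L-1}\omega(2^{-j},k)+5\delta\le 2L\,\omega_k+5\delta .$$

The proof starts with an oracle whose advice is almost free. Each batch of $2k$ real samples lets us double the price of advice, at a cost of $\omega_k$ in risk. After $L$ batches the advice is so expensive that we can do without it.

**A formula in terms of menus.** For $Q\in\mathcal P$, let $B(Q,\varepsilon)=\{P\in\mathcal P:\mathrm{KL}(P\|Q)\le\varepsilon^2\}$. The **menu number** $N(r,\varepsilon)$ is the least $N$ such that, for every $Q\in\mathcal P$, some random list $(\theta_1,\dots,\theta_N)$ satisfies
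$$\mathbb E\min_{i\le N}\Delta_P(\theta_i)\le r\quad\text{for all }P\in B(Q,\varepsilon).$$
The law of the list may depend on $Q$ but not on $P$. The **tuning complexity** is
$$\mathfrak m(r)=\sup_{\varepsilon>0}\frac{\log N(r,\varepsilon)}{\varepsilon^2}.$$

**Theorem 3 (Sample Complexity Formula).** *Suppose Assumption 1 holds. Let $0<r\le e^{-2}$, $\Lambda=\log(1/r)$ and $L=L(r)$. Then*
$$n^*(12Lr)\le 10L\Lambda\,\big(\mathfrak m(r)+1\big)\qquad\text{and}\qquad n^*(r)\ge\frac{\mathfrak m(6\Lambda r)}{10\log(5\Lambda)} .$$

Determining the minimax rate therefore reduces, up to logarithms, to a covering problem. The two sides of Theorems 1 and 2 cannot be made to agree up to constants.

**Proposition 1 (A logarithmic loss is unavoidable).** *For every $n=4^J$ with $J\ge1$, there is a problem satisfying Assumption 1 with $L(1/n)=O(\log n)$, with $\omega_k\le2/\sqrt k$ for all $k$, and with $\mathcal E_n\ge J/(32\sqrt n)$.*

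**Remark 1 (Convexity is needed).** Let $x=(u,c)$ have independent components, with $c\in\{0,1\}$. Use 0–1 loss and the two classifiers $c$ and $1-c$. Under the known $P_0$, the bit $c$ is fair. The minority law is of one of two types:

- $u$ is uniform on $2K$ points and $\mathbb P(c=1)=\frac12-\gamma$;
- $u$ is uniform on an unknown half of these points and $\mathbb P(c=1)=\frac12+\gamma$.

Laws of different types are at divergence at least $\log2$, so $\mathfrak m(r)\le1$ for all $r$. For fixed $n$ and a uniformly random half, the observed values of $u$ become uninformative about the type as $K\to\infty$. Excess risk $\gamma/4$ then requires order $\gamma^{-2}$ samples.

## 4 Generator Accuracy: When Synthetic Samples Save Real Ones

In this section and the next, the majority is abundant. Suppose the learner receives a generator $P_{\rm syn}\in\mathcal P$ with the guarantee $\mathrm{KL}(P_1\|P_{\rm syn})\le\varepsilon_0^2$. Let $n^*(r;\varepsilon_0)$ be the resulting sample complexity, in the worst case over $P_{\rm syn}$.

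**Theorem 4 (The value of a generator).** *Under Assumption 1, both inequalities of Theorem 3 hold with $n^*(\cdot\,;\varepsilon_0)$ in place of $n^*$, and with $\mathfrak m$ replaced by*
$$\mathfrak m(r;\varepsilon_0)=\sup_{0<\varepsilon\le\varepsilon_0}\frac{\log N(r,\varepsilon)}{\varepsilon^2}.$$

The generator removes the difficulty at scales coarser than its own error and leaves the finer scales as they were. If the supremum defining $\mathfrak m(r)$ is attained at a scale below $\varepsilon_0$, the guarantee does not improve the worst-case rate beyond logarithms. If it is dominated by coarser scales, the saving can be large.

**Example 1 (Monotone classifiers).** Let $d\ge3$ and use 0–1 loss. Let $\Theta$ consist of the coordinatewise nondecreasing classifiers on $[0,1]^d$. Let $P_0$ be uniform, and let $\mathcal P$ consist of all densities bounded by $2$. For $r\le(20d)^{-2}$ and $\varepsilon_0\ge20dr$,
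$$\mathfrak m(r;\varepsilon_0)\asymp_d\min\big\{r^{-d},\ \varepsilon_0^{\,2d-4}\,r^{-(2d-2)}\big\}.\tag{3}$$
Up to logarithmic factors, there are three regimes.

| Generator accuracy | Real minority samples needed |
|---|---|
| $\varepsilon_0\ge\sqrt r$ | $r^{-d}$, as with no generator |
| $r\ll\varepsilon_0\le\sqrt r$ | $(\varepsilon_0^2/r)^{d-2}\,r^{-d}$ |
| $\varepsilon_0\le r/3$ | none |

In the middle regime, no amount of synthetic data alone guarantees excess risk $r$. The generator nevertheless reduces the need for real data by a polynomial factor.

## 5 Mismatch Direction: When One Tuning Parameter Is Enough

Knowledge of the direction of the mismatch shortens the menus at every scale. The following calculation is classical in form. We include it because it gives the price of the oracle in Ma and Zhang's bias-cancellation results.

**Example 2 (Least squares with nearly aligned mismatch).** Let $d\ge2$, $\ell=(y-\theta^\top x)^2$, $\|\theta\|\le\frac12$, and $P_0=\mathcal N(0,I)$. The generator has second-moment matrix $I$ and mean $\mu_s$, where $\|\mu_s\|=\frac14$. Let $\mathcal P$ consist of all densities with second-moment matrix $I$ and mean
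$$\mu=\mu_s+\mu_\parallel+\mu_\perp,\qquad\|\mu_\parallel\|\le a,\quad\|\mu_\perp\|\le b .$$
Here $a,b\le\frac18$, and the two components are parallel and orthogonal to $\mu_s$.

The majority–minority gradient difference is $2\mu$, and the generator's gradient mismatch is $2(\mu-\mu_s)$. Hence $b=0$ is exactly the aligned case. The minimax risk is
$$\mathcal E_{n_1}\asymp\min\{a^2,1/n_1\}+\min\{b^2,d/n_1\}.\tag{4}$$

When $b=0$, a menu along the line through $\mu_s$ suffices. This is the line traced by changing the weight of the synthetic class, and the dimension disappears from the rate. If $a\ge n_1^{-1/2}$, the risk is still of order $1/n_1$, although the majority sample is effectively infinite.

## 6 Annealed Menu Tuning

The general proof of Theorem 2 obtains its learner from the minimax theorem. When $\Theta$ and the sample space are finite, the learner can be written out. Its inner step adapts exploration by optimization (Lattimore and György, 2021; Foster et al., 2022).

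Let $\beta$ be the current distribution on $\Theta$. For a proposal $\alpha$ and a family of updated distributions $(\beta^z)_z$, define
$$\Psi(\alpha,(\beta^z))=\sup_{P\in\mathcal P,\ \theta\in\Theta}\Big\{F_\lambda(P,\alpha)-\Delta_P(\theta)-\lambda k\,\mathbb E_{z\sim P}\log\frac{\beta^z(\theta)}{\beta(\theta)}\Big\}.\tag{5}$$
This function is convex.

**Algorithm 1 (Annealed Menu Tuning).** The inputs are $k$ and $\delta$. Compute $L=L(\delta)$ with $\Theta_\delta=\Theta$, and initialize $\beta$ to be uniform.

1. For $\lambda=2^{-(L-1)},\dots,\frac12,1$, do the following.
   - Repeat $2k$ times: find fully supported $\alpha$ and $(\beta^z)$ that minimize (5) to within $\delta/L$, record $\alpha$, observe a new real sample $z$, and set $\beta\leftarrow\beta^z$.
   - Reset $\beta$ to the average of these $2k$ proposals.
2. Output $\hat\theta\sim\beta$.

**Proposition 2.** *If $\mathcal P$ is convex, Algorithm 1 uses $2Lk$ real samples and satisfies $\mathbb E\Delta_P(\hat\theta)\le2L\omega_k+4\delta$ for all $P\in\mathcal P$.*

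## 7 Discussion

For convex mismatch models, oracle tuning and learning from real data are equivalent up to logarithms, provided that the oracle's menus are counted at every scale. Tuning the synthetic size is the case of a one-dimensional menu. Richer problems need longer menus, and Theorem 3 says how many real samples they cost.

The results have three limitations. The learner is given $\mathcal P$, and we do not treat adaptation to an unknown generator accuracy. The programs in Algorithm 1 are too large to solve for rich classes. Finally, Proposition 1 shows that some logarithm is necessary, but we do not know whether Theorem 2 needs its factor $L$ in the sample size as well as in the risk.

# Supplementary Materials

## S1 Details of Examples

### S1.1 Details of Example 1

**Upper bound.** For $\eta>0$, monotone classifiers can be divided into at most $\exp(C_d\eta^{1-d})$ groups, such that two members of a group disagree on volume at most $\eta$ (Dudley, 1999, Section 8.3). One representative from each group verifies (A2), with $L(r)=O_d(\log(1/r))$.

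Given $Q$, choose from each group a representative whose $\mathcal R_Q$ is within $r/2$ of the group's infimum. Let $P\in B(Q,\varepsilon)$, and let $\theta'$ represent $\theta$. By the density bound, Cauchy–Schwarz and (1),
$$\mathcal R_P(\theta')-\mathcal R_P(\theta)\le\frac r2+\frac12\int_{\theta\ne\theta'}|p-q|\le\frac r2+\min\{\eta,\varepsilon\sqrt{2\eta}\}.$$
Taking $\eta=\max\{r/2,\ r^2/(8\varepsilon^2)\}$ gives
$$\log N(r,\varepsilon)\le C_d'\min\{1/r,\ \varepsilon^2/r^2\}^{d-1}.$$
This implies the upper bound in (3). If $\varepsilon\le r/3$, then $\eta\ge1$ and one group suffices.

**Lower bound.** Let $20dr\le\varepsilon\le\sqrt r$. Put $K=\lfloor(\varepsilon/(13dr))^2\rfloor\ge2$ and $\gamma=\varepsilon\sqrt K\le1$. Divide the cube into $K^d$ equal cells. The largest layer of cells with a constant index sum contains $D$ disjoint pairs, where $K^{d-1}/(3d)\le D\le K^{d-1}/2$. The layer is an antichain, so every labeling of its cells extends, up to null sets, to a monotone classifier.

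For $\sigma\in\{\pm1\}^D$, let $P_\sigma$ have densities $1+\gamma\sigma_i$ and $1-\gamma\sigma_i$ on the cells of pair $i$, and density $1$ elsewhere. Its divergence from the uniform law is at most $2D\gamma^2K^{-d}\le\varepsilon^2$. Moreover,
$$\Delta_{P_\sigma}(\theta)=\frac{\gamma}{2K^d}\sum_{i\le D}\big(1-\sigma_ib_i(\theta)\big),$$
where $b_i(\theta)\in[-1,1]$ is the difference between the fractions of the two cells labeled $1$.

Consider a menu with $\log N\le D/8$, and take $\sigma$ uniform. The expected maximum of $\sum_i\sigma_ib_i$ over the menu is at most $\sqrt{2D\log N}\le D/2$. The expected best excess risk is therefore at least $\gamma/(12dK)>r$. Thus $\log N(r,\varepsilon)>D/8$. Taking $\varepsilon=\min\{\varepsilon_0,\sqrt r\}$ completes the proof of (3). ∎

### S1.2 Details of Example 2

Here $\mathcal R_P(\theta)=\frac12+\|\theta\|^2-\theta^\top\mu$, so $\Delta_P(\theta)=\|\theta-\mu/2\|^2$.

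For the upper bound, estimate each of the two components of $\mu-\mu_s$ by zero or from the sample mean, whichever has the smaller worst-case error. Then project the resulting estimate of $\mu/2$ onto $\Theta$.

For the lower bound, the model contains the laws $\mathcal N(\mu,I-\mu\mu^\top)$. Their covariance eigenvalues lie in $[\frac34,1]$, and $\|\mu\mu^\top-\mu'\mu'^\top\|_F\le\|\mu-\mu'\|$. Their divergences are therefore at most $C\|\mu-\mu'\|^2$. Apply Assouad's lemma to a box centered at $\mu_s$. Take half-side $c\min\{a,n_1^{-1/2}\}$ along $\mu_s$, and half-side $c\min\{bd^{-1/2},n_1^{-1/2}\}$ in each orthogonal coordinate. This gives (4). ∎

## S2 Proofs

We use the following form of the minimax theorem (Fan, 1953). If $(g_i)$ is any family of real continuous convex functions on a compact convex set $C$, then
$$\min_C\sup_i g_i=\sup_\mu\min_C\int g_i\,d\mu(i),$$
where $\mu$ ranges over finitely supported distributions.

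We also use
$$\int\Delta_P\,d\alpha\le2F_1(P,\alpha).\tag{S1}$$
This follows from $-\log y\ge1-y$ and from $1-e^{-x}\ge x/2$ on $[0,1]$.

### S2.1 Proof of Theorem 1

Fix a learner, and let $\alpha_P$ be the law of its output on $n$ samples from $P$. Data processing gives $\mathrm{KL}(\alpha_P\|\alpha_Q)\le n\,\mathrm{KL}(P\|Q)$. Taking $\rho=\alpha_P$ in (2), we obtain
$$F_\lambda(P,\alpha_Q)-\lambda n\,\mathrm{KL}(P\|Q)\le\int\Delta_P\,d\alpha_P .$$
Take suprema over $P$, $Q$ and $\lambda$, and then the infimum over learners. ∎

### S2.2 Proof of Theorem 2

The first lemma replaces an oracle's advice $W$ by advice whose cost depends only on what one observation reveals about $W$.

**Lemma S1 (Re-centering).** *Let $\mathcal P$ be convex. Let $(P,W)$ have a finitely supported law on $\mathcal P\times\Theta$, and let $z\sim P$ given $(P,W)$. Then*
$$\inf_\alpha\mathbb E F_\lambda(P,\alpha)\le\mathbb E\Delta_P(W)+\omega(\lambda,k)+\lambda k\,I(W;z).$$

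*Proof.* Put $V(P)=\inf_\Theta\mathcal R_P$, $P_W=\mathbb E[P\mid W]$ and $Q=\mathbb EP$. By convexity, $P_W$ and $Q$ belong to $\mathcal P$.

By (2), the map $P\mapsto F_\lambda(P,\alpha)+V(P)$ is an infimum of affine functions, so it is concave. Jensen's inequality given $W$ yields
$$\mathbb EF_\lambda(P,\alpha)\le\mathbb EF_\lambda(P_W,\alpha)+\mathbb EV(P_W)-\mathbb EV(P).$$
Since $V(P_W)\le\mathcal R_{P_W}(W)=\mathbb E[\mathcal R_P(W)\mid W]$, we have
$$\mathbb EV(P_W)-\mathbb EV(P)\le\mathbb E\Delta_P(W).$$

Let $\eta>0$. The definition of $\omega$ at the center $Q$ provides one $\alpha$ such that, for every value of $W$,
$$F_\lambda(P_W,\alpha)\le\omega(\lambda,k)+\lambda k\,\mathrm{KL}(P_W\|Q)+\eta .$$
Finally, $P_W$ is the law of $z$ given $W$, and $Q$ is its marginal law. Hence $\mathbb E\,\mathrm{KL}(P_W\|Q)=I(W;z)$. Let $\eta\downarrow0$. ∎

Fix a finite subset of $\mathcal P$. For a prior $\mu$ on it, define
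$$G_\lambda(\mu)=\inf_\alpha\mathbb E_{P\sim\mu}F_\lambda(P,\alpha).$$
As an infimum of linear functions, $G_\lambda$ is concave and Borel measurable. Let $\mu_t$ be the posterior after $z^t=(z_1,\dots,z_t)$. The posteriors form a martingale, so $\mathbb EG_\lambda(\mu_t)$ is nonincreasing in $t$.

**Lemma S2 (Doubling the price).** *If $\mathcal P$ is convex, then*
$$\mathbb EG_\lambda(\mu_{2k})\le G_{\lambda/2}(\mu)+\omega(\lambda,k).$$

*Proof.* Fix a distribution $\beta$ on $\Theta$. The quantity $\mathbb E_\mu F_{\lambda/2}(P,\beta)$ depends on only finitely many integrals against $\beta$. By Carathéodory's theorem, we may take $\beta$ finitely supported.

Let $\rho_P$ attain the minimum in (2) for $F_{\lambda/2}(P,\beta)$. Draw $P\sim\mu$. Given $P$, draw $W\sim\rho_P$ independently of the data.

Apply Lemma S1 to the conditional law of $(P,W)$ given $z^t$, and take expectations. For $0\le t<2k$,
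$$\mathbb EG_\lambda(\mu_{2k})\le\mathbb EG_\lambda(\mu_t)\le\mathbb E\Delta_P(W)+\omega(\lambda,k)+\lambda k\,I(W;z_{t+1}\mid z^t).$$
By the chain rule and data processing,
$$\sum_{t<2k}I(W;z_{t+1}\mid z^t)=I(W;z^{2k})\le I(W;P)\le\mathbb E\,\mathrm{KL}(\rho_P\|\beta).$$
Averaging over $t$ gives
$$\mathbb EG_\lambda(\mu_{2k})\le\mathbb E\Delta_P(W)+\tfrac\lambda2\,\mathbb E\,\mathrm{KL}(\rho_P\|\beta)+\omega(\lambda,k)=\mathbb E_\mu F_{\lambda/2}(P,\beta)+\omega(\lambda,k).$$
Take the infimum over $\beta$. ∎

We now prove the theorem, and may assume $n=2Lk$. Let $\mu$ be any finitely supported prior. Taking $\alpha$ uniform on $\Theta_\delta$ shows that
$$G_{2^{-L}}(\mu)\le\delta+2^{-L}\log|\Theta_\delta|\le2\delta .$$
Apply Lemma S2 to $L$ successive batches, each time with the current posterior as the prior. This gives
$$\mathbb EG_1(\mu_n)\le2\delta+\sum_{j<L}\omega(2^{-j},k).$$

Let $Q_n\in\mathcal P$ be the mean of $\mu_n$, and let $\hat\theta$ minimize $\mathcal R_{Q_n}$ over $\Theta_\delta$. The posterior excess risk $\mathbb E_{\mu_n}\Delta_P(\theta)$ differs from $\mathcal R_{Q_n}(\theta)$ by a term free of $\theta$. By (A2) and (S1),
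$$\mathbb E_{\mu_n}\Delta_P(\hat\theta)\le\delta+\inf_\theta\mathbb E_{\mu_n}\Delta_P(\theta)\le\delta+2G_1(\mu_n).$$
So every finitely supported prior admits a rule with values in $\Theta_\delta$ whose Bayes risk obeys the claimed bound.

Let $\nu$ dominate $\mathcal P$. Randomized rules with values in $\Theta_\delta$ form a convex, weak-* compact subset of $L^\infty(\nu^n)^{\Theta_\delta}$. On this set, the risk at each $P$ is continuous and affine. The minimax theorem provides one rule that obeys the bound at every $P\in\mathcal P$. ∎

### S2.3 Proof of Theorem 3

Note that $\Lambda\ge2$.

**Upper bound.** Let $m=\mathfrak m(r)+1$, which we may assume finite. For $j\ge0$, put $\varepsilon_j^2=2^{j-1}/m$ and $N_j=N(r,\varepsilon_j)$. Then $\log N_j\le2^{j-1}$. In particular $N_0=1$.

Fix $Q$. Let $\alpha_j$ be the law of a uniformly chosen entry of the menu for $B(Q,\varepsilon_j)$, and set
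$$\alpha=(1-r)\alpha_0+r\sum_{j\ge1}2^{-j}\alpha_j .$$
Consider $P$ with $\mathrm{KL}(P\|Q)<\infty$, and take the least $j$ with $P\in B(Q,\varepsilon_j)$. The law $\rho$ of the best entry of menu $j$ satisfies $\int\Delta_P\,d\rho\le r$ and $\rho\le N_j\alpha_j$.

If $j=0$, then $\mathrm{KL}(\rho\|\alpha)\le-\log(1-r)\le2r$. If $j\ge1$, then $m\,\mathrm{KL}(P\|Q)>2^{j-2}$, and
$$\mathrm{KL}(\rho\|\alpha)\le\Lambda+j\log2+2^{j-1}\le2^j\Lambda\le4\Lambda m\,\mathrm{KL}(P\|Q).$$
By (2), $\omega_k\le3r$ for $k=\lceil4\Lambda m\rceil$. Theorem 2 with $\delta=r$ gives $\mathcal E_{2Lk}\le11Lr$, and $2Lk\le10L\Lambda m$.

**Lower bound.** Take a learner with $n=n^*(r)$ samples and risk at most $r$. Let $\alpha_P$ be its output law under $P$. Fix $Q\in\mathcal P$ and $P\in B(Q,\varepsilon)$. We build menus by running the learner on samples from $Q$.

*Case 1: $n\varepsilon^2>1/8$.* The set $A=\{\Delta_P\le2r\}$ has $\alpha_P(A)\ge\frac12$. Data processing gives
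$$n\varepsilon^2\ge\tfrac12\log\frac1{\alpha_Q(A)}-\log2,$$
so $\alpha_Q(A)\ge\frac14e^{-2n\varepsilon^2}$. A list of $\lceil4\Lambda e^{2n\varepsilon^2}\rceil$ independent draws from $\alpha_Q$ misses $A$ with probability at most $r$. Therefore
$$\frac{\log N(3r,\varepsilon)}{\varepsilon^2}\le2n+\frac{\log(5\Lambda)}{\varepsilon^2}\le10n\log(5\Lambda).$$

*Case 2: $n\varepsilon^2\le1/8$.* We show that a single draw from $\alpha_Q$ suffices. Put $s=1/\Lambda$ and $P_s=(1-s)Q+sP\in\mathcal P$. Since the risk is affine,
$$(1-s)\Delta_Q+s\Delta_P=\Delta_{P_s}+\kappa,\tag{S2}$$
where $\kappa$ is the infimum of the left side over $\Theta$. By Pinsker's inequality, $\alpha_P\wedge\alpha_Q$ has mass at least $\frac34$. Integrating the left side of (S2) against this measure gives $\kappa\le4r/3$.

Let $u=dQ/dP_s$, so that $0\le u\le\Lambda/(\Lambda-1)$ and $\mathbb E_{P_s}u=1$. Since $P_s\ge s(P+Q)$, inequality (1) gives $\mathbb E_{P_s}(u-1)^2\le2s\varepsilon^2$. Also $\max\{1,u\}^{\Lambda-2}\le e$. Taylor's theorem therefore yields
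$$\mathbb E_{P_s}u^\Lambda\le1+\tfrac e2\Lambda^2\cdot2s\varepsilon^2\le\exp(e\Lambda\varepsilon^2).$$
Apply Hölder's inequality under $P_s^n$, using $\Delta_{P_s}\le1$:
$$\int\Delta_{P_s}\,d\alpha_Q\le\big(\mathbb E_{P_s}u^\Lambda\big)^{n/\Lambda}\,r^{1-1/\Lambda}\le e^{e/8}\cdot er\le4r .$$
Now (S2) gives $\int\Delta_P\,d\alpha_Q\le\Lambda(4r+4r/3)\le6\Lambda r$. Hence $N(6\Lambda r,\varepsilon)=1$.

The two cases together give $\mathfrak m(6\Lambda r)\le10n\log(5\Lambda)$. ∎

### S2.4 Proof of Theorem 4

Each restricted model $B(P_{\rm syn},\varepsilon_0)$ is convex and satisfies (A2) with the same sets $\Theta_\delta$. Its menu number at scale $\varepsilon$ is at most $N(r,\min\{\varepsilon,\varepsilon_0\})$. Its tuning complexity is therefore at most $\mathfrak m(r;\varepsilon_0)$.

Conversely, for $\varepsilon\le\varepsilon_0$, every ball $B(Q,\varepsilon)$ is a ball of the restricted model with $P_{\rm syn}=Q$. So the supremum of the restricted tuning complexities equals $\mathfrak m(r;\varepsilon_0)$. Apply Theorem 3 to each restricted model and take suprema. ∎

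### S2.5 Proof of Proposition 1

Let $x=(i_j,s_j)_{j=1}^J$, where $i_j\in\{1,\dots,4^j\}$ and $s_j\in\{\pm1\}$. Let $P_0$ be uniform and known. Let $P_u$ have density $1+\sum_js_ju_{j,i_j}$ with respect to $P_0$, where $|u_{ji}|\le\gamma_j=2^{j-J}/4$. This model is convex, and its densities lie in $[\frac12,\frac32]$.

A classifier is an array of signs $\theta_{ji}$, with score $g_\theta(x)=\sum_j2^{-j}s_j\theta_{j,i_j}$ and loss $\frac12\{1-(2y-1)g_\theta(x)\}$. Then $\log|\Theta|\le2n$, and
$$\Delta_{P_u}(\theta)=\frac12\sum_{j,i}8^{-j}|u_{ji}|\,\mathbf 1\{\theta_{ji}u_{ji}<0\}.$$

**The minimax risk.** Give the $u_{ji}$ independent uniform values in $\{\pm\gamma_j\}$. Flipping one of them produces divergence at most $8\gamma_j^24^{-j}=1/(2n)$. By Pinsker's inequality, any learner gets each sign wrong with probability at least $\frac14$. Hence
$$\mathcal E_n\ge\frac18\sum_j2^{-j}\gamma_j=\frac{J}{32\sqrt n}.$$

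**The modulus.** By (1) and orthogonality,
$$\mathrm{KL}(P_u\|P_v)\ge\frac16\sum_{j,i}4^{-j}(u_{ji}-v_{ji})^2 .$$
Given $v$, $\lambda$ and $k$, let $\alpha$ be uniform on the levels $j$ with $\lambda4^j\le k^{-1/2}$. On the other levels, let it use the signs of $v$.

In (2), let $\rho$ select the signs of $u$ on the uniform levels. This costs at most $\lambda\log2\sum4^j\le k^{-1/2}$, where the sum is over those levels. Each remaining level contributes at most
$$4^j\sup_w\Big\{\frac{8^{-j}|w|}2-\frac{\lambda k4^{-j}w^2}6\Big\}=\frac{3}{8\lambda k4^j}$$
to $F_\lambda(P_u,\alpha)-\lambda k\,\mathrm{KL}(P_u\|P_v)$. These contributions sum to at most $\frac12k^{-1/2}$. Thus $\omega_k\le2k^{-1/2}$. ∎

### S2.6 Proof of Proposition 2

We first show that $\inf\Psi\le\omega(\lambda,k)$. Fix $\eta\in(0,1)$, and restrict the updates to satisfy $\beta^z\ge\eta/|\Theta|$. For a finitely supported law of $(P,W)$, choose
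$$\beta^z=(1-\eta)\,\mathrm{Law}(W\mid z)+\eta\cdot\mathrm{uniform}.$$
Then
$$\mathbb E\log\frac{\beta^z(W)}{\beta(W)}\ge\log(1-\eta)+I(W;z)+\mathrm{KL}(\mathrm{Law}(W)\|\beta).$$
By Lemma S1, the expectation of the bracket in (5) at $\theta=W$ has infimum at most $\omega(\lambda,k)-\lambda k\log(1-\eta)$. Apply the minimax theorem and let $\eta\downarrow0$. Mixing $\alpha$ with a small uniform component gives it full support at arbitrarily small cost.

Now fix $P$ and condition on the start of a stage. Let $\beta_0,\dots,\beta_{2k}$ be the successive weights, and let $\bar\alpha$ be the average proposal. Integrate the bound on (5) over $\theta\sim\rho$ and average over the $2k$ steps. Since $F_\lambda$ is convex in $\alpha$,
$$\mathbb EF_\lambda(P,\bar\alpha)\le\int\Delta_P\,d\rho+\frac\lambda2\,\mathbb E\int\log\frac{\beta_{2k}}{\beta_0}\,d\rho+\omega_k+\frac\delta L .$$
The second integral is at most $\mathrm{KL}(\rho\|\beta_0)$. Minimizing over $\rho$ gives
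$$\mathbb EF_\lambda(P,\bar\alpha)\le F_{\lambda/2}(P,\beta_0)+\omega_k+\delta/L .$$
Initially $F_{2^{-L}}(P,\beta)\le2^{-L}\log|\Theta|\le\delta$. Iterate over the $L$ stages and apply (S1). ∎
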